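# The Minimax Simulation Budget of Evolutionary Policy Search with Large Action Spaces, and What Common Random Numbers Save

Claude

*Autonomous unpublished manuscript*

**Abstract**

This article determines how much simulation is needed to solve a discounted Markov decision process with many actions by a method that, like Evolutionary Policy Iteration, uses the costs of policies but not the states they visit. There are $S$ states and $A$ actions, the effective horizon is $H\ge2$, values are scaled to $[0,1]$, and a run may start in any state.

Suppose that runs are independent, $S\ge 8$, $A\ge H\ln^3(SAH/\delta)$, and $\epsilon,\delta$ are below an absolute constant. Then $\Theta(SAH^2\epsilon^{-2}\ln(S/\delta))$ runs are necessary and sufficient, in worst-case expectation, to find a policy that is $\epsilon$-optimal at every state with probability $1-\delta$. An elitist algorithm that simulates only deterministic stationary policies attains this budget.

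If the method may supply the random numbers of each period and force the first action, then $\tilde O(SH\epsilon^{-2}[A\min\{S,\sqrt H\}+H^2])$ runs suffice, with no monotonicity or continuity assumption on the simulator. For fixed $S\ge8$, fixed small $\epsilon,\delta$, and $A\ge H^2$, this use of common random numbers lowers the optimal budget from $\Theta(AH^2)$ to $\tilde\Theta(AH)$.

**Index Terms**

Evolutionary Policy Iteration, Markov decision processes, Monte Carlo, common random numbers, sample complexity.

## I. INTRODUCTION

This article gives an optimal sampling regime for evolutionary policy search in Markov decision processes (MDPs) with large action spaces. Evolutionary Policy Iteration (EPI), due to Chang et al. [1], [2], keeps an elite policy, mutates it, and selects by comparing exact values. Hannah and Powell [3] replaced exact values by Monte Carlo averages over shared outcomes, and studied convergence for one-stage problems under a polynomially growing sample size. They suggested that an MDP would need such a schedule at every state. This leaves three questions. How much simulation does an MDP require? Can an elitist method manage with that amount? Does sharing random numbers reduce it?

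We work with a state set $\mathcal X$ of size $S$, an action set $\mathcal A$ of size $A\ge2$, and a discount factor $\gamma\in[1/2,1)$. Put $H=1/(1-\gamma)$. A simulator moves by $x_{t+1}=f(x_t,a_t,w_t)$ and charges $c(x_t,a_t,w_t)\in[0,1]$, where the $w_t$ are independent uniform random vectors. The functions $f$ and $c$ are unknown. A policy $\pi$ has value

$$V^\pi(x)=(1-\gamma)\,\mathbb E\Big[\sum_{t\ge0}\gamma^t c(x_t,a_t,w_t)\,\Big|\,x_0=x\Big]\in[0,1],$$

and $V^*$ is the minimum value. A method is *$(\epsilon,\delta)$-correct* if, for every simulator, it stops and with probability at least $1-\delta$ returns a stationary policy with $V^\pi\le V^*+\epsilon$ at every state. Throughout, $0<\epsilon,\delta\le1/2$.

A *run* simulates a chosen policy from a chosen state. Runs are made one at a time and may be cut short. A method is *state-blind* if a run reports only its costs: the policy reacts to states inside the simulator, but the states and actions are not reported. We consider two regimes.

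- With *independent runs*, each run uses fresh, hidden random numbers.
- With *common random numbers* (CRN), the method supplies $w_0,w_1,\dots$ and may reuse any of them in any period.

Table I lists the results. The notation $\tilde O$ hides powers of $\ln(SAH/(\epsilon\delta))$.

**Table I.** Expected numbers of runs. The lower bounds assume $S\ge8$ and $\epsilon,\delta\le1/2400$, and they allow randomized, history-dependent policies.

| Regime | Sufficient | Necessary |
|---|---|---|
| Independent | $O\big(SH^2\epsilon^{-2}[A\ln\frac S\delta+H\ln^3\frac{SAH}\delta]\big)$ | $\Omega\big(SAH^2\epsilon^{-2}\ln\frac S\delta\big)$ if $A\ge H$ |
| CRN | $\tilde O\big(SH\epsilon^{-2}[A\min\{S,\sqrt H\}+H^2]\big)$ | $\Omega(SAH/\epsilon)$ if $A^2\ge H/\epsilon$ |

Methods that observe transitions need $\tilde\Theta(SAH/\epsilon^2)$ of them on this scale [4]–[6]. We show that state-blind methods with independent runs and many actions need $\tilde\Theta(SAH^3/\epsilon^2)$. For unscaled values, the familiar factor $(1-\gamma)^{-3}$ thus becomes $(1-\gamma)^{-5}$.

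There are many upper bounds for policy iteration and policy mirror descent with rollout estimates [7]–[10]. Lan [9] reaches the exponent five for an expected, state-averaged error, using randomized policies and forced first actions. Our lower bound shows that this exponent cannot be improved, for uniform accuracy, by any method that uses only the costs of independent rollouts. Our first upper bound attains it by mutation and selection alone. Policy iteration with every comparison made at full accuracy has a bound that is larger by a factor of about $H$.

Without a choice of starting state, state-blind learning is exponentially hard in the horizon [11]. Classical guarantees for CRN rest on monotonicity or continuity [12], while the analysis of PEGASUS [13] bounds the number of scenarios rather than the number of runs. We know of no earlier matching bounds for the present problem, and of no earlier worst-case saving from CRN for it.

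Several tools are borrowed. Favoring actions that have helped before, and then averaging the iterates, follows the idea of Clarkson's reweighting [14] as used by Assadi [15]. Staged tests with falling thresholds appear in [16], tests by betting in [17], fitted control variates in [18], and the total variance argument in [4]. The lower bounds combine a combination lock [19] with a change of measure as in [20].

Section II presents the algorithm, EPI with Reinforced Mutation (EPI-RM). Section III proves its convergence and bounds its budget. Section IV proves the lower bounds, and Section V discusses what remains open.

## II. EPI-RM

Let $Q^\pi(x,a)$ be the value of taking $a$ in $x$ and following $\pi$ afterwards. Let $\pi[x,a]$ be the mutant of a deterministic policy $\pi$ that takes $a$ at every visit to $x$. Define two gains,

$$g^\pi(x,a)=V^\pi(x)-Q^\pi(x,a),\qquad d^\pi(x,a)=V^\pi(x)-V^{\pi[x,a]}(x).$$

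Write $P^{\pi'}$ for the transition matrix of a deterministic policy $\pi'$. Subtracting Bellman equations gives

$$V^\pi-V^{\pi'}=(I-\gamma P^{\pi'})^{-1}\,g^\pi(\cdot,\pi'(\cdot)).\tag{1}$$

The inverse has nonnegative entries, diagonal entries at least one, and row sums $H$. This has two consequences.

- **(F1)** The gains $d^\pi(x,a)$ and $g^\pi(x,a)$ have the same sign. If they are positive, then $d^\pi(x,a)\ge g^\pi(x,a)$ and $V^{\pi[x,a]}\le V^\pi$.
- **(F2)** If $g^\pi(\cdot,\pi'(\cdot))\ge0$, then $V^\pi-V^{\pi'}\ge g^\pi(\cdot,\pi'(\cdot))$.

EPI-RM works in phases, each of which halves a bound $\Delta$ on the error of the elite policy. Large gains are cheap to detect, so the algorithm looks for them often. Small gains are expensive, so it looks for them rarely, except among actions that have won before.

For $\ell=0,\dots,L$, where $L=\lfloor\log_2(8H)\rfloor$, set

$$\rho_\ell=\frac{2^\ell}{24H},\qquad B=(L+1)(1+\ln(24H)),\qquad p_\ell(n)=\min\{1,\ \rho_\ell((\ell+1)^2+Bn)\}.$$

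Note that $1/6<\rho_L\le1/3$. The phase with bound $\Delta$ uses

$$\theta_\ell=\rho_\ell\Delta,\qquad \delta_\Delta=\frac{\delta\epsilon}{8\Delta},\qquad \Lambda=\ln\frac S{\delta_\Delta},$$

$$T=\lceil8H(103+24\Lambda)\rceil,\qquad \beta=\frac{\delta_\Delta}{SAT(L+1)}.$$

**Algorithm 1: EPI-RM**

1. Choose any deterministic elite policy $\bar\pi$, and set $\Delta=1$.
2. Set all counts $n_\ell(x,a)$ to zero.
3. In each generation $t=1,\dots,T$, visit in turn every state $x$ with $\sum_{\ell,a}\rho_\ell n_\ell(x,a)\le1$. During the visit:
   - Go through the levels $\ell=L,\dots,0$, and through the actions $a$ within each level.
   - With probability $p_\ell(n_\ell(x,a))$, test $(x,a)$ at threshold $\theta_\ell$.
   - At the first acceptance, set $\bar\pi(x)=a$, add one to $n_\ell(x,a)$, and end the visit.
4. Halve $\Delta$. If $\Delta>\epsilon$, go to step 2. Otherwise return $\bar\pi$.

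Each test compares an action against a *reference policy* $\pi$. With independent runs, $\pi$ is the current elite. An observation of $V^\pi(x)$ is made by stopping a run in period $t$ with probability $(1-\gamma)\gamma^t$ and recording the cost of that period. This observation is unbiased, lies in $[0,1]$, and takes $H$ transitions on average.

**Algorithm 2: Test of $(x,a)$ at threshold $\theta$, with independent runs**

1. For $j=1,\dots,J$, where $J=\lceil\log_2\ln(1/\beta)\rceil$:
   - Make $\lceil8^{j+1}/\theta^2\rceil$ new pairs of observations of $V^\pi(x)$ and $V^{\pi[x,a]}(x)$.
   - Reject if their mean difference $\bar Y_j$ is below $(1+2^{1-j})\theta$.
2. Accept if no stage rejects.

With CRN, $\pi$ is the elite at the start of the generation. At that time we draw $M$ independent strings $\mathbf w^1,\dots,\mathbf w^M$, each holding the random numbers for $h$ periods, where

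$$M=\lceil32\theta_0^{-2}\ln(2ST/\delta_\Delta)\rceil,\qquad h=\lceil H\ln(8/\theta_0)\rceil.$$

For every state $z$ and every $j$, we record the scaled discounted cost $G(z,j)$ of running $\pi$ from $z$ on $\mathbf w^j$. Put $\hat V(z)=M^{-1}\sum_jG(z,j)$. This table is *accurate* if $\|\hat V-V^\pi\|_\infty\le\theta_0/4$.

The rows of the table act as fingerprints. If the first random number of a run is held fixed and the rest are varied, the costs approximately identify the unseen second state. Its row can then serve as a control variate. Let $q=\lceil\sqrt{H(1+\ln S)}\rceil$ and $\lambda=\Delta/80$.

**Algorithm 3: Test of $(x,a)$ at threshold $\theta$, with CRN**

1. To make one *probe*, draw a fresh $w$. Let $F(j)$ be the scaled discounted cost of the run from $x$ on $(w,\mathbf w^j)$ that takes $a$ first and then follows $\pi$.
   - If $S+1\le2q$, use Carathéodory's theorem to write $\hat V=\sum_j\alpha_jG(\cdot,j)$ as a convex combination of at most $S+1$ columns. Set $\hat F=\sum_j\alpha_jF(j)$.
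   - Otherwise, draw $q$ independent uniform indices and choose a state $\hat y$ with $|F(j)-G(\hat y,j)|\le1/H$ at all of them. Let $\hat F$ be $\hat V(\hat y)$ plus the mean of $F(j)-G(\hat y,j)$ over $q$ new independent uniform indices.
   - The probe returns $Y=\hat V(x)-\hat F\in[-2,2]$.
2. Make $n=\lceil2\ln(1/\beta)/(\lambda\theta)\rceil$ probes. Accept if $\prod_i(1+\lambda Y_i)\ge e^{2n\lambda\theta}$.

## III. CONVERGENCE

We first prove two lemmas on the tests. A third shows that an optimal action cannot be overlooked for long, and a fourth shows that each phase halves the error. Fix a deterministic optimal policy $\pi^*$, and write $P^*=P^{\pi^*}$ and $K=(I-\gamma P^*)^{-1}$. Squares and positive parts of vectors are taken entrywise.

**Lemma 1.** Algorithm 2 accepts with probability at most $\beta$ if $d^\pi(x,a)<\theta$, and with probability at least $1/2$ if $g^\pi(x,a)\ge3\theta$. Its number of runs $N$ satisfies $N=O(\theta^{-2}\ln^3(1/\beta))$ and $\mathbb E[N\,1\{\text{reject}\}]=O(\theta^{-2})$.

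**Proof:** Write $d=d^\pi(x,a)$. By Hoeffding's inequality, $\bar Y_j$ deviates from $d$ by at least $\theta2^{-j-1}$ in a given direction with probability at most $e^{-2^j}$.

If $d<\theta$, passing stage $J$ needs such a deviation, and $e^{-2^J}\le\beta$. If $g^\pi(x,a)\ge3\theta$, then $d\ge3\theta$ by (F1), so rejection has probability at most $\sum_{j\ge1}e^{-2^j}<1/2$.

Rejection at a stage $j\ge2$ implies $\bar Y_{j-1}-\bar Y_j>\theta2^{1-j}$. Whatever $d$ is, one of these two stages must then deviate, which has probability at most $2e^{-2^{j-1}}$. The first $j$ stages take $O(8^j\theta^{-2})$ runs. Summing over $j$ gives the bound on rejections, and $8^J\le8\ln^3(1/\beta)$ gives the bound on $N$. ∎

**Lemma 2.** Condition on an accurate table, and let $\theta\ge\theta_0$. Algorithm 3 accepts with probability at most $\beta$ if $g^\pi(x,a)<\theta$. Write $g(x)=g^\pi(x,\pi^*(x))$. There is a vector $\eta\ge0$, determined by $\pi$ and the table, such that $(x,\pi^*(x))$ is accepted with probability at least $1/2$ whenever $g(x)-\eta(x)\ge3\theta$, and

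$$\eta\le8\lambda g^++\frac{14\lambda}H-4\lambda(I-\gamma P^*)(V^\pi)^2.\tag{2}$$

**Proof:** Fix $w$, and put $y=f(x,a,w)$ and $c_0=(1-\gamma)c(x,a,w)$. Then $F(j)=c_0+\gamma G(y,j)$, whose mean over $j$ is $\bar F=c_0+\gamma\hat V(y)$. We claim that

$$\mathbb E[\hat F\mid w]=\bar F,\qquad \mathrm{Var}(\hat F\mid w)\le2/H.\tag{3}$$

In the first case of Algorithm 3, $\hat F=\bar F$. In the second, $|F(j)-G(y,j)|\le1/H$ for all $j$, so $\hat y$ exists. Given $\hat y$, the estimate $\hat F$ is unbiased.

Let $\phi(z)$ be the fraction of indices with $|F(j)-G(z,j)|>1/H$. A state with $\phi(z)\ge u$ survives the first $q$ indices with probability at most $e^{-qu}$. Hence

$$\mathbb E[\phi(\hat y)\mid w]\le\int_0^\infty\min\{1,Se^{-qu}\}\,du=\frac{1+\ln S}q.$$

Given $\hat y$, the variance of $\hat F$ is at most $(\phi(\hat y)+H^{-2})/q$. This proves (3).

By (3) and accuracy, $|\mathbb EY-g^\pi(x,a)|\le\theta_0/2$. If $g^\pi(x,a)<\theta$, then $\mathbb E\prod_i(1+\lambda Y_i)\le e^{3n\lambda\theta/2}$. Markov's inequality bounds the probability of acceptance by $e^{-n\lambda\theta/2}\le\beta$.

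Now take $a=\pi^*(x)$ and define $\eta(x)=2\lambda\mathbb EY^2$. We have $(1+u)^{-1}\le1-u+2u^2$ for $|u|\le1/2$. If $g(x)-\eta(x)\ge3\theta$, it follows that

$$\mathbb E\prod_i(1+\lambda Y_i)^{-1}\le e^{-n\lambda(\mathbb EY-\eta(x))}\le e^{-5n\lambda\theta/2}.$$

Rejection then has probability at most $e^{-n\lambda\theta/2}\le1/2$.

To prove (2), write $V=V^\pi$ and $U=c_0+\gamma V(y)$. Then $\mathbb EU=V(x)-g(x)$ and $U^2\le\gamma V(y)^2+2/H$. Therefore

$$\begin{aligned}\mathbb E(V(x)-U)^2&=2V(x)g(x)-V(x)^2+\mathbb EU^2\\&\le2g(x)^++\frac2H-\big((I-\gamma P^*)V^2\big)(x).\end{aligned}$$

By (3) and accuracy, $\mathbb EY^2\le2\,\mathbb E(V(x)-U)^2+\theta_0^2/2+2/H$. Since $\theta_0^2/2\le1/H$, inequality (2) follows. ∎

Now consider one phase, with either test. Let $V_t$ be the value of the elite at the start of generation $t$, and let $V_{T+1}$ be its value at the end of the phase. Let $\pi_{t,x}$ be the reference policy for state $x$ in generation $t$, and put $g_t(x)=g^{\pi_{t,x}}(x,\pi^*(x))$. Let $\eta_t=0$ for Algorithm 2, and let $\eta_t$ be the vector of Lemma 2 for Algorithm 3.

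**Lemma 3.** Suppose that $V_1\le V^*+\Delta$. With probability at least $1-3\delta_\Delta$, every table used in the phase is accurate, $V_{t+1}\le V^{\pi_{t,x}}\le V_t$ for all $t$ and $x$, and

$$\frac1T\sum_{t=1}^T(g_t-\eta_t)^+\le\frac\Delta{4H}-\frac\Delta T.\tag{4}$$

**Proof:** An *error* is an inaccurate table, or the acceptance of an action whose gain is below the threshold. The gain meant is $d^\pi$ for Algorithm 2 and $g^\pi$ for Algorithm 3.

Truncation biases $\hat V$ by at most $\gamma^h\le\theta_0/8$. By Hoeffding's inequality, all tables are therefore accurate except with probability $\delta_\Delta$. There are at most $SAT(L+1)$ tests, so Lemmas 1 and 2 show that an error occurs with probability at most $2\delta_\Delta$.

Until an error occurs, (F1) or (F2) gives the stated ordering of values. It also shows that an acceptance at $x$ at level $\ell$ in generation $t$ implies $V_t(x)-V_{t+1}(x)\ge\theta_\ell$. The value at $x$ can fall by at most $\Delta$ in total, so

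$$\sum_{\ell,a}\rho_\ell\,n_\ell(x,a)\le1.\tag{5}$$

In particular, no state is skipped.

Fix $x$ and let $a^*=\pi^*(x)$. The *level* $\ell(t)$ of the $t$th visit to $x$ is the largest $\ell\le L$ with $g_t(x)-\eta_t(x)\ge3\theta_\ell$, if there is one. A visit with a level is a *miss* if nothing is accepted at that level or above. Counting only visits that begin before the first error, define the running totals

$$Z=\sum_{\text{misses }t}\rho_{\ell(t)},\qquad \Phi=\sum_{\ell=0}^L\ \sum_{n=0}^{n_\ell(x,a^*)-1}\frac{\rho_\ell}{p_\ell(n)}.$$

We show that $\exp(Z/4-\Phi)$ is a supermartingale. At the start of a visit, draw in advance the coin and the test outcome of every pair $(\ell,a)$. These draws are conditionally independent. Call a pair *successful* if its coin selects it and its test accepts. The algorithm takes the first successful pair.

If the visit has no level, $Z$ stays fixed and $\Phi$ cannot decrease. Otherwise let $\ell=\ell(t)$, and condition on all pairs other than $(\ell,a^*)$. If one of them is successful at level $\ell$ or above, $Z$ again stays fixed.

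If none is, write $p=p_\ell(n_\ell(x,a^*))$. By Lemma 1 or Lemma 2, the algorithm accepts $(\ell,a^*)$ with probability at least $p/2$. In that case $\Phi$ rises by $\rho_\ell/p\le1$. In every case $Z$ rises by at most $\rho_\ell$. Since $1-e^{-u}\ge u/2$ on $[0,1]$, the expected multiplicative change is at most

$$e^{\rho_\ell/4}\Big(1-\frac p2\big(1-e^{-\rho_\ell/p}\big)\Big)\le e^{\rho_\ell/4}(1-\rho_\ell/4)\le1.$$

Markov's inequality and a union bound now give $Z\le4(\Phi+\Lambda)$ at the end of the phase, for every $x$, except with probability $\delta_\Delta$.

Assume that this holds and that no error occurs. We have $\rho_\ell/p_\ell(n)\le\rho_\ell+1/((\ell+1)^2+Bn)$, and (5) gives $n_\ell(x,a^*)\le24H$. Thus

$$\Phi\le1+\sum_{\ell\ge0}\frac1{(\ell+1)^2}+\frac{(L+1)(1+\ln(24H))}B\le4.$$

At a visit without a level, $(g_t(x)-\eta_t(x))^+\le3\theta_0$. At a visit with a level, this quantity is at most $6\theta_{\ell(t)}$. For $\ell(t)=L$, this uses $g_t(x)\le\Delta<6\theta_L$. By (5), the thresholds $\theta_{\ell(t)}$ of the visits that are not misses sum to at most $\Delta$. Consequently,

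$$\sum_t(g_t(x)-\eta_t(x))^+\le3T\theta_0+6\Delta+6\Delta Z\le\frac{T\Delta}{8H}+(102+24\Lambda)\Delta.$$

The choice of $T$ gives (4). ∎

**Lemma 4.** On the event of Lemma 3, $V_{T+1}\le V^*+\Delta/2$.

**Proof:** Put $e_t=V_t-V^*$, and let bars denote averages over $t=1,\dots,T$. Identity (1) with $\pi'=\pi^*$, together with the ordering in Lemma 3, gives

$$g_t\ge e_{t+1}-\gamma P^*e_t.$$

Since $\sum_te_{t+1}\ge\sum_te_t-\Delta$, averaging and using (4) gives $(I-\gamma P^*)\bar e\le\Delta/(4H)+\bar\eta$. Hence

$$e_{T+1}\le\bar e\le\Delta/4+K\bar\eta.$$

This settles the case of Algorithm 2.

For Algorithm 3, insert $g_t^+\le(g_t-\eta_t)^++\eta_t$ in (2), average over $t$, and apply $K$. The last term of (2) becomes nonpositive, so (4) yields

$$(1-8\lambda)K\bar\eta\le2\lambda\Delta+14\lambda\le\Delta/5.$$

As $1-8\lambda\ge9/10$, we obtain $K\bar\eta\le\Delta/4$. ∎

These lemmas give the two upper bounds.

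**Theorem 1.** Algorithm 1 with Algorithm 2 is $(\epsilon,\delta)$-correct and simulates only deterministic stationary policies. Its expected number of runs is

$$O\Big(\frac{SH^2}{\epsilon^2}\Big[A\ln\frac S\delta+H\ln^3\frac{SAH}\delta\Big]\Big),$$

and its expected number of transitions is $H$ times as large.

**Proof:** Every policy has error at most one, and $\sum_\Delta3\delta_\Delta<\delta$. Correctness follows from Lemmas 3 and 4.

Because of the condition in step 3, the expected number of level-$\ell$ tests in a phase is at most

$$ST\big(\rho_\ell(\ell+1)^2A+B\big),\tag{6}$$

whether or not errors occur. The same condition allows at most $48H$ acceptances per state in a phase.

Apply Lemma 1, using $T=O(H\Lambda)$ and $\sum_\ell(\ell+1)^22^{-\ell}<\infty$. The expected number of runs in a phase is

$$O\big(SH^2\Delta^{-2}[A\Lambda+HB\Lambda+H\ln^3(1/\beta)]\big).$$

In the $i$th phase before the last, $\Delta>2^i\epsilon$, $\Lambda=O(\ln(S/\delta)+i)$, and $\ln(1/\beta)=O(\ln(SAH/\delta)+i)$. Summing over $i\ge0$ gives the bound. Each run has conditional expected length $H$, which gives the last claim. ∎

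**Theorem 2.** Algorithm 1 with Algorithm 3 is $(\epsilon,\delta)$-correct. Each run has $O(H\ln(H/\epsilon))$ transitions, and the expected number of runs is

$$\tilde O\Big(\frac{SH}{\epsilon^2}\Big[A\min\{S,\sqrt H\}+H^2\Big]\Big).$$

**Proof:** Correctness follows as in Theorem 1. A level-$\ell$ test makes $\tilde O(1/(\rho_\ell\Delta^2))$ probes. By (6), a phase makes $\tilde O(SH(A+H)/\Delta^2)$ probes on average, each of at most $\min\{S+1,2q\}$ runs. Its tables take $STM=\tilde O(SH^3/\Delta^2)$ runs. Summing over phases completes the proof. ∎

For small action spaces, the second term in Theorem 1 can be removed by leaving the elitist class. The next result is a short consequence of the exponential weights method of [8] and policy switching [1].

**Proposition 1.** If randomized policies and forced first actions are allowed, then $\tilde O(SAH^2/\epsilon^2)$ independent runs suffice for every $A\ge2$.

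**Proof:** Run exponential weights at each state for $T'$ rounds, producing policies $\pi_t$. Use one observation of $Q^{\pi_t}(x,a)$ as the loss of each action. The regret is at most $\sqrt{T'\ln(A)/2}$ [21, Theorem 2.2].

By Azuma's inequality, some $T'=O(H^2\epsilon^{-2}\ln(SA/\delta))$ makes the average of $g^{\pi_t}(x,\pi^*(x))$ at most $\epsilon/(4H)$ for all $x$, except with probability $\delta/3$. By (1), at each state at least half of the $\pi_t$ are then $\epsilon/2$-optimal. Draw $\lceil\log_2(3S/\delta)\rceil$ of them independently, and let $U$ be the pointwise minimum of their values. Except with probability $\delta/3$, we have $U\le V^*+\epsilon/2$.

Estimate all $Q$-values of the drawn policies within $\epsilon/(4H)$, with failure probability $\delta/3$. At each state, take the action with the smallest estimate over all drawn policies. The Bellman operator of the resulting policy maps $U$ to at most $U+\epsilon/(2H)$. Its value is therefore at most $U+\epsilon/2$. ∎

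## IV. LOWER BOUNDS

The hard instances contain short rings of states. Circling a ring with the correct actions yields a gain of order $\epsilon/H$ per step, while one wrong action ends the circuit without any visible sign. Assume $\epsilon,\delta\le1/2400$. Fix a ring length $m\ge1$ with $k=\lfloor(S-4)/(m+1)\rfloor\ge1$, and set $p=2400\epsilon/H$.

There are two absorbing states, with costs zero and one per period. All other states have cost zero. There are also two waiting states, $u$ and $z$, and $k$ *blocks*. Each block consists of an entry state and a ring of $m$ states. Leftover states are isolated and absorbing.

At each step from a nonabsorbing state, a clock rings with probability $1/H$. If it rings, the process is absorbed. It goes to the costly state with probability $1/4$ from $u$, and with probability $1/2$ from anywhere else. If the clock does not ring, the process moves as follows.

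- The waiting states stay put.
- At an entry, one *safe* action leads to $u$ with probability $100\epsilon$, and otherwise to $z$. All other actions lead to the first ring state.
- In a *blank* block, every action at a ring state leads to $z$.
- In a block with *key* $\kappa\in\mathcal A^m$, action $\kappa_i$ at ring state $i$ leads to $u$ with probability $p$, and otherwise to the next state around the ring. All other actions lead to $z$.

**Lemma 5.** An $\epsilon$-optimal policy takes the safe action at an entry with probability above $1/2$ if and only if that block is blank.

**Proof:** Let $\sigma$ be the time at which $u$ is reached when the clock is switched off. The clock first rings at step $t$ with probability $(1-\gamma)\gamma^t$, so the value at an entry is

$$\sum_{t\ge0}(1-\gamma)\gamma^{2t+1}\Big(\frac12-\frac{\mathbb P\{\sigma\le t\}}4\Big)=\frac\gamma{1+\gamma}\Big(\frac12-\frac{\mathbb E\gamma^{2\sigma}}4\Big).$$

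The safe action gives $\mathbb E\gamma^{2\sigma}=100\epsilon\gamma^2$. Entering a blank ring gives zero. Entering a ring and following its key gives

$$\gamma^2\,\frac{p\gamma^2}{1-(1-p)\gamma^2}\ge\gamma^2\,\frac{pH}{12}=200\epsilon\gamma^2,$$

since $p\le1/H$ and $\gamma\ge1/2$. In either kind of block, the wrong choice at the entry therefore loses at least $100\epsilon\gamma^3/(4(1+\gamma))>2\epsilon$. ∎

Consider independent runs. Runs started outside the blocks carry no information, and the law of a run started in a block depends only on that block.

Let $\tau$ be the step at which the clock first rings. All costs up to then are zero. Given its own randomness, the method has a deadline $D\le\infty$ for each run, namely the number of steps it would simulate if it saw only zeros. Call the run *complete* if $\tau<D$.

We reveal whether the run is complete and, if so, $\tau$ and the absorbing state. This observation determines everything the method sees. Since

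$$\mathbb E\min\{\tau+1,D\}=H\,\mathbb P\{\tau<D\},\tag{7}$$

the expected number of transitions is at least $H$ times the expected number of complete runs.

**Lemma 6.** Fix a starting state in a block, a policy, and a deadline. Let $\mathbb P_0$ and $\mathbb P_\kappa$ be the laws of the observation when the block is blank and when it has key $\kappa$. Then

$$A^{-m}\sum_\kappa\mathrm{KL}(\mathbb P_0\,\|\,\mathbb P_\kappa)\le\mathcal I\,\mathbb P\{\tau<D\},\qquad \mathcal I=\frac{5(2400\epsilon)^2}{\min\{AH^2,A^m\}}.$$

**Proof:** Given its internal randomness, the policy has a fixed sequence of actions that it would take while circling the ring. Let $\nu$ be the length of the initial part of this sequence that agrees with the key, with $\nu=0$ if the policy does not enter. For a uniform key, $\mathbb P\{\nu\ge i\}\le A^{-i}$ when $1\le i\le m$.

The law of $\tau$ does not depend on the key. Given $\tau=t$, the two probabilities of costly absorption lie in $[1/4,1/2]$. They differ by $r/4$, where $r\le p\,\mathbb E[\min\{\nu,t\}\mid\kappa]$ is the probability of having reached $u$ through the key. The divergence between Bernoulli laws with means $b$ and $b'$ is at most $(b-b')^2/(b'(1-b'))$, which here is at most $r^2/3$.

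By Jensen's inequality, the average of $r^2$ over keys is at most

$$p^2\Big(\sum_{i=1}^{m-1}i^2A^{-i}+t^2A^{-m}\Big)\le p^2\Big(\frac{12}A+\frac{t^2}{A^m}\Big).$$

The claim follows because $\mathbb E[\tau^2\mid\tau<D]\le\mathbb E\tau^2\le2H^2$. ∎

**Theorem 3.** Let $\epsilon,\delta\le1/2400$, $m\ge1$, and $k=\lfloor(S-4)/(m+1)\rfloor\ge1$. For every $(\epsilon,\delta)$-correct state-blind method with independent runs, there is an MDP on which the expected number of runs is

$$\Omega\Big(\frac{k\min\{AH^2,A^m\}}{\epsilon^2}\ln\frac k\delta\Big).$$

The expected number of transitions is at least $H$ times this bound.

**Proof:** Independently for each block, leave it blank with probability $1/2$, and otherwise give it a uniform key. Let $N_j$ count the complete runs in block $j$. We may assume that $\mathbb EN_j<\infty$.

Let $\mathcal L_j(\kappa)$ be the likelihood ratio of key $\kappa$ to blank for the observations from block $j$, and let $\bar{\mathcal L}_j$ be its average over keys. The likelihood factors over blocks. Hence the blocks are independent given the final record, and block $j$ is blank with posterior probability $s_j=1/(1+\bar{\mathcal L}_j)$.

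Each complete run changes $\ln\mathcal L_j(\kappa)$ by a bounded amount, and other runs leave it unchanged. We may therefore sum Lemma 6 over runs. With Jensen's inequality, this gives

$$\mathbb E\Big[s_j\ln\frac{s_j}{1-s_j}\Big]=\mathbb E\big[-1\{j\text{ blank}\}\ln\bar{\mathcal L}_j\big]\le\mathcal I\,\mathbb EN_j.$$

The function $\psi(s)=s\ln\frac s{1-s}-(2s-1)$ is nonnegative, because $\ln v\ge1-1/v$. Since $\mathbb Es_j=1/2$,

$$\sum_j\mathbb E\psi(s_j)\le\mathcal I\sum_j\mathbb EN_j.\tag{8}$$

By Lemma 5, the method classifies all blocks correctly with probability at least $1-\delta$. Put $b_j=\min\{s_j,1-s_j\}$. Its conditional probability of success is at most $\prod_j(1-b_j)$. By Markov's inequality, with probability at least $3/4$ this product is at least $1-4\delta$, and then $\sum_jb_j\le8\delta$.

Let $\zeta=128\delta/k\le1/16$, and choose $j$ uniformly. The preceding bound gives $\mathbb P\{b_j>\zeta\}\le1/4+1/16$. As $\mathbb Es_j=1/2$,

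$$\mathbb P\{s_j\ge1-\zeta\}\ge\frac12-\frac5{16}-\zeta\ge\frac18.$$

For $s\ge1-\zeta$, we have $\psi(s)\ge\frac{15}{16}\ln\frac{15}{16\zeta}-1\ge\frac14\ln\frac1\zeta$. Thus (8) yields

$$\mathcal I\sum_j\mathbb EN_j\ge\frac k{32}\ln\frac k{128\delta}=\Omega\Big(k\ln\frac k\delta\Big).$$

Some instance has at least this average number of complete runs. Equation (7) gives the bound on transitions. ∎

**Theorem 4.** Let $S\ge8$ and $\epsilon,\delta\le1/2400$. Every $(\epsilon,\delta)$-correct state-blind method with CRN makes $\Omega(S\min\{AH/\epsilon,A^3\})$ runs in expectation on some simulator.

**Proof:** Take $m=3$, so that $k\ge S/11$. Let $w=(w^{(1)},w^{(2)},w^{(3)})$ be uniform on $[0,1)^3$. The clock rings when $w^{(1)}<1/H$. Absorption is costly when $w^{(2)}$ is below the prescribed probability. The safe action leads to $u$ when $w^{(3)}<100\epsilon$. A key action leads to $u$ when $w^{(3)}$ lies in a hidden arc of length $p$, with $[0,1)$ viewed as a circle.

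Fix the randomness of the method and of its policies, and run it with all blocks blank. Let $N_j$ now count all runs started in block $j$. Compare this with the simulator in which block $j$ alone has a uniform key and a uniformly placed arc.

A given run has the same costs in both simulators unless a key action leads to $u$. By a union bound over the first two ring steps and the event that three actions match the key, this has probability at most $2p/A+A^{-3}$. The two outputs therefore differ with probability at most $(2p/A+A^{-3})\,\mathbb EN_j$.

By Lemma 5, they must differ with probability at least $1-2\delta$. Summing the resulting bound on $\mathbb EN_j$ over $j$ proves the theorem. ∎

**Corollary 1.** Let $S\ge8$ and $\epsilon,\delta\le1/2400$. The minimax expected budget of state-blind methods is as follows.

1. With independent runs and $A\ge H\ln^3(SAH/\delta)$, it is $\Theta(SAH^2\epsilon^{-2}\ln(S/\delta))$ runs and $\Theta(SAH^3\epsilon^{-2}\ln(S/\delta))$ transitions. EPI-RM attains both.
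2. With independent runs, any $A\ge2$, and $S\ge2\log_2H+7$, it is $\tilde\Theta(SAH^2/\epsilon^2)$ runs.
3. For fixed $S,\epsilon,\delta$ and $A\ge H^2$, it is $\Theta(AH^2)$ independent runs, but $\tilde\Theta(AH)$ runs with CRN.

**Proof:** For part 1, use Theorem 1 and Theorem 3 with $m=3$. For part 2, use Proposition 1 and Theorem 3 with $m=1+\lceil2\log_2H\rceil$. Part 3 follows from Theorems 1–4, since $H\ln^3(AH)=O(A)$ when $A\ge H^2$. ∎

## V. DISCUSSION

The results answer the questions left by [3] for large action spaces. With independent runs, the optimal budget is nearly linear in the number of states, and an elitist algorithm attains it up to a constant factor. The price of ignoring states lies in the horizon: it is a factor of $H^2$ in transitions, up to logarithms.

Common random numbers remove part of that price for every simulator of the form in Section I. The saving uses the ability to recombine random numbers period by period, which is more than sharing whole outcomes as in [3]. Whether sharing whole outcomes gives a similar worst-case saving is not settled here.

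Two further gaps remain. When $A<H$ and only deterministic stationary policies may be simulated, our bounds differ by about $H/A$ under the assumptions of Corollary 1(2). With CRN and many actions, they differ by a factor of $\min\{S,\sqrt H\}/\epsilon$, up to logarithms. The constants have not been tuned, and no claim is made about numerical performance.
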